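\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rew}{rew}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Thompson Sampling with Linear Experts:\\Exactly Which Priors Give $\sqrt{T}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the priors for which exact Thompson sampling has low adversarial regret in online linear optimization with full information. Gopalan (2013) proved an $O(\sqrt T)$ bound for a Gaussian prior tuned to the horizon and a Gaussian likelihood that changes every round. We allow any fixed regular exponential-family likelihood and any prior. In dimension at least two, the regret is $O(\sqrt T)$ over all decision problems if and only if the prior has a log-density in the local Zygmund class. For $0<\alpha<1$, it is $O(T^{1-\alpha/2})$ if and only if the log-density is locally $\alpha$-H\"older. It is $o(T)$ if and only if the Bernstein--von Mises limit holds locally uniformly. A jump in the prior density can cause linear regret with two experts.
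\end{abstract}

\section{Setup}

In each round $t\ge1$ a learner picks $d_t$ from a compact set $\cD\subset\R^n$. A state $s_t$ from a compact set $\cS\subset\R^n$ is then revealed, and the learner earns
\[ \rew(d_t,s_t)=\ip{d_t}{s_t}+c(d_t), \]
where $c$ is a known continuous bonus. The case $c=0$ is the problem of Kalai and Vempala \cite{KV} and Gopalan \cite{G}. A general $c$ amounts to one more state coordinate, known to equal $1$. The states are an arbitrary sequence fixed in advance.

We write $\bar s_t=(s_1+\dots+s_t)/t$, $|\cdot|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and $M(\theta)$ for a measurable maximizer of $\rew(\cdot,\theta)$ over $\cD$. The constant $C$ may change from line to line.

The learner's likelihood is a regular minimal exponential family on $\R^n$, with densities $e^{\ip{\eta}{s}-\Psi(\eta)}$ relative to some base measure. We index it by its mean $\theta$, which ranges over an open convex set $\cM$. The natural parameter $\eta(\theta)$ and the covariance $\Sigma(\theta)\succ0$ are smooth, and $\eta$ has Jacobian $\Sigma^{-1}$. The basic example is $\cN(\theta,\sigma^2I_n)$, with $\cM=\R^n$. The prior $\Pi$ is any probability measure on $\cM$. We fix an open convex set $U\subset\cM$ and always take $\cS\subset U$.

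\begin{algorithm}[htbp]
\caption{TS($\Pi$)}
{\bf for} $t=1,2,3,\ldots$
\begin{enumerate}
\item Sample $\theta_t$ from the posterior of the mean, computed from $\Pi$ as if $s_1,\dots,s_{t-1}$ were independent observations from the likelihood.
\item Choose the decision $d_t=M(\theta_t)$.
\end{enumerate}
{\bf end for}
\end{algorithm}

Put $\Delta=\eta(\theta)-\eta(x)$, and let $J=J(x,\theta)=\Psi(\eta(\theta))-\Psi(\eta(x))-\ip{x}{\Delta}$ be the Kullback--Leibler divergence. After $t$ states with average $x$, the posterior is
\[ P_{t,x}(d\theta)\propto e^{-tJ(x,\theta)}\,\Pi(d\theta). \]
We use this formula for all real $t>0$ and all $x\in\cM$, and write $\E_{t,x}$ for the expectation. For $x$ in a compact set, Taylor's formula and the convexity of $\Psi$ give
\begin{equation}\label{eq:taylor}
\begin{gathered}
|\Delta|\le C(J^{1/2}+J),\qquad
\big|J-\tfrac12\ip{\Delta}{\Sigma(x)\Delta}\big|\le C(J^{3/2}+J^2),\\
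\theta-x=\Sigma(x)\Delta+O(|\Delta|^2)\quad\text{as }\Delta\to0 .
\end{gathered}
\end{equation}
If $U$ lies in the support of $\Pi$, then for $a,p>0$, $t\ge1$ and $x$ in a compact subset of $U$,
\begin{equation}\label{eq:tail}
\E_{t,x}\big[(1+J)^p\,\mathbf 1\{J>a\}\big]\le C_{a,p}\,e^{-at/4}.
\end{equation}
This holds because $(1+J)^pe^{-tJ}\le C_pe^{-tJ/2}$ and $\Pi(J\le a/4)$ is bounded below.

Gopalan \cite{G} takes the prior $\cN(0,\epsilon^{-1}I_n)$ and changes the likelihood variance in every round, so that the sampler becomes Follow-the-Perturbed-Leader (FPL) with Gaussian noise. The choice $\epsilon=1/T$ then gives regret $O(\sqrt T)$. Abernethy, Lee, Sinha and Tewari \cite{ALST} sharpened the analysis of Gaussian FPL. They allow noise of size $\sqrt t$, which corresponds to a fixed Gaussian likelihood and a flat prior. Lewi, Kaplan and Mansour \cite{LKM} treated Beta posteriors for bit prediction. More recent work covers Gaussian process priors on future rewards \cite{TN}, anisotropic Gaussian noise \cite{NTF} and data-dependent noise \cite{W}. Each of these analyses concerns explicit families of sampling distributions. For an arbitrary prior, Theorem~\ref{thm:upper} gives a sufficient condition for low regret, and Theorem~\ref{thm:iff} shows that the condition is necessary.

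For $0<\alpha<2$, call $\Pi$ \emph{$\alpha$-smooth on $U$} if it has a density $e^f$ on $U$, where $f$ is continuous and, for every compact $K\subset U$,
\[ |f(x+z)+f(x-z)-2f(x)|\le C_K|z|^\alpha\qquad(x\in K,\ |z|\le 1/C_K). \]
For $\alpha<1$ this is local $\alpha$-H\"older continuity. For $\alpha=1$ it is the local Zygmund class, which contains all Lipschitz functions and some nowhere differentiable ones. The bounds use the quantities
\[ D_2=\sup_{d,d'\in\cD}|d-d'|,\quad R=\sup_{d\in\cD,\,s\in\cS}|\rew(d,s)|,\quad A_2=\sup_{s\in\cS}|s|,\quad W=\E\max_{d\in\cD}\ip dZ, \]
and the regret is $\Reg(T)=\max_{d\in\cD}\sum_{t\le T}\rew(d,s_t)-\sum_{t\le T}\rew(d_t,s_t)$.

\begin{thm}\label{thm:upper}
Let $\Pi$ be $\alpha$-smooth on $U$, where $0<\alpha<2$. For every $T$ and every sequence of states in $\cS$, TS($\Pi$) satisfies
\[ \E\Reg(T)\le C(R+D_2)\big(\sqrt T+T^{1-\alpha/2}\big). \]
For the likelihood $\cN(\theta,\sigma^2I_n)$,
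\[ \E\Reg(T)\le\Big(\sigma W+4\sqrt{2/\pi}\,\frac{RA_2}{\sigma}\Big)\sqrt T+C(R+D_2)\,T^{1-\alpha/2}. \]
Here $C$ depends only on $\alpha$, $\cS$, the prior and the likelihood.
\end{thm}

{\bf Note:} With $\alpha=1$ the regret is $O(\sqrt T)$ at all horizons, and the model depends on neither $t$ nor $T$. At its best $\epsilon$, the bound of \cite{G} has leading term $(8RA_2DK_{\infty,n}K_{2,n}T)^{1/2}$, where $D$ is the $\ell_1$ diameter of $\cD$ and $K_{p,n}=\E\|Z\|_p$. We have $W\le DK_{\infty,n}/2$. So for $\alpha>1$, which includes Gaussian priors, the best $\sigma$ replaces $K_{2,n}\asymp\sqrt n$ by $\sqrt{2/\pi}$ in the leading term. Savings of this kind are known for Gaussian FPL \cite{ALST}; the new point is the class of models.

\begin{proof}
We approximate the posterior by a Gaussian whose centre is shifted by a slowly varying vector, and then apply the FPL argument of \cite{KV,G}.

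\emph{The shift.} Let $K$ be the convex hull of $\cS$, and let $\delta_1\le1$ be a sufficiently small constant. Let $\varphi$ be a smooth even probability density supported in the unit ball. For $\delta\le\delta_1$ put $\varphi_\delta=\delta^{-n}\varphi(\cdot/\delta)$ and $f^\delta=f*\varphi_\delta$. The kernels $\varphi_\delta$ and $\nabla^2\varphi_\delta$ are even, with integrals $1$ and $0$. Hence $|f^\delta-f|\le C\delta^\alpha$ and $\|\nabla^2f^\delta\|\le C\delta^{\alpha-2}$ within distance $\delta_1$ of $K$. Therefore
\begin{equation}\label{eq:affine}
\big|f(x+z)-f^\delta(x)-\langle\nabla f^\delta(x),z\rangle\big|\le C\delta^\alpha(1+|z|^2/\delta^2)\qquad(x\in K,\ |z|\le\delta_1).
\end{equation}
The kernel $\partial_\delta\nabla\varphi_\delta$ annihilates affine functions and has $L^1$ norm $O(\delta^{-2})$. So \eqref{eq:affine} gives $|\partial_\delta\nabla f^\delta|\le C\delta^{\alpha-2}$ on $K$, and integration gives $|\nabla f^\delta|\le C\delta^{\alpha/2-1}$.

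Put $\delta_t=\delta_1/\sqrt t$, $b_t=\Sigma(\bar s_t)\nabla f^{\delta_t}(\bar s_t)$ and $b_0=0$. Since $|\bar s_t-\bar s_{t-1}|\le2A_2/t$ and $|\delta_t-\delta_{t-1}|\le C/t$, these estimates yield
\begin{equation}\label{eq:shift}
|b_t|\le Ct^{1/2-\alpha/4},\qquad |b_t-b_{t-1}|\le Ct^{-\alpha/2}.
\end{equation}
Let $p_0=0$ and $p_t=b_t+\sqrt t\,\Sigma(\bar s_t)^{1/2}Z$, and let $Q_t$ be the law of $\bar s_t+p_t/t$.

\emph{The approximation.} Let $x=\bar s_t$ and $z=\sqrt t(\theta-x)$. On $|z|\le a\sqrt t$, with $a$ a small constant, \eqref{eq:taylor} and \eqref{eq:affine} show that $dP_{t,x}/dQ_t$ is proportional to $e^{w(z)}$, where
\[ |w(z)|\le Ct^{-\alpha/2}(1+|z|^2)+Ct^{-1/2}|z|^3. \]
The cubic term is absent for the Gaussian likelihood. For small $a$ and large $t$ we have $|w|\le1+\frac14\ip{z}{\Sigma(x)^{-1}z}$ on this region, so we can integrate $|e^w-1|\le|w|e^{|w|}$ against $Q_t$. Both measures give exponentially small mass to the complement, by \eqref{eq:tail} and \eqref{eq:shift}. Thus
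\begin{equation}\label{eq:tv}
\TV(P_{t,\bar s_t},Q_t)\le Ct^{-\alpha/2}+Ct^{-1/2},
\end{equation}
without the last term for the Gaussian likelihood.

\emph{The regret.} The decision $\tilde d_t=M(\bar s_t+p_t/t)$ maximizes the sum over $k\le t$ of the functions $\rew(\cdot,s_k)+\ip{\cdot}{p_k-p_{k-1}}$. By induction on $T$, playing $\tilde d_t$ in round $t$ earns at least as much on these functions as any fixed decision; this is the be-the-leader argument of \cite{KV}. Comparing with $d^*=M(\bar s_T)$ gives
\begin{equation}\label{eq:btl}
\E\Reg(T)\le\sum_{t=1}^T\E\langle\tilde d_t-d^*,p_t-p_{t-1}\rangle+2R+2R\sum_{t=1}^{T-1}\big[\TV(Q_{t+1},Q_t)+\TV(Q_t,P_{t,\bar s_t})\big].
\end{equation}
By \eqref{eq:shift}, the first sum is at most $CD_2(\sqrt T+T^{1-\alpha/2})$. For the Gaussian likelihood it is at most $\sigma W\sqrt T+CD_2T^{1-\alpha/2}$.

The means of $Q_{t+1}$ and $Q_t$ differ by at most $2A_2/t+Ct^{-1-\alpha/2}$, and their covariances agree up to relative error $O(1/t)$. Since $\TV(\cN(m,I_n),\cN(m',I_n))\le|m-m'|/\sqrt{2\pi}$, we get $\TV(Q_{t+1},Q_t)\le Ct^{-1/2}$. For the Gaussian likelihood we get
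\[ \TV(Q_{t+1},Q_t)\le\sqrt{2/\pi}\,\frac{A_2}{\sigma\sqrt t}+Ct^{-\alpha/2}. \]
Inserting these bounds and \eqref{eq:tv} into \eqref{eq:btl} proves both claims.
\end{proof}

\section{Converse}

Let $\cR_\cS(T)$ be the supremum of the expected regret of TS($\Pi$) over horizons at most $T$, sequences in $\cS$, and problems $(\cD,c)$ with $R+D_2\le1$. Say that $\Pi$ has the \emph{Bernstein--von Mises property on $U$} if, whenever $t_k\to\infty$ and $x_k\to x\in U$, the law of $\sqrt{t_k}(\theta-x_k)$ under $P_{t_k,x_k}$ converges weakly to $\cN(0,\Sigma(x))$.

\begin{thm}\label{thm:iff}
Let $n\ge2$, and let $\Pi$ be any prior.
\begin{enumerate}
\item[(a)] $\cR_\cS(T)=o(T)$ for every compact $\cS\subset U$ if and only if $\Pi$ has the Bernstein--von Mises property on $U$.
\item[(b)] For $0<\alpha\le1$, $\cR_\cS(T)=O(T^{1-\alpha/2})$ for every compact $\cS\subset U$ if and only if $\Pi$ is $\alpha$-smooth on $U$.
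\end{enumerate}
\end{thm}

{\bf Note:} The existence of a density is part of the conclusion of (b). With a Gaussian likelihood, Laplace and Cauchy priors give $O(\sqrt T)$ regret. A prior with an atom in $U$ does not give $o(T)$. A density with a zero or a pole in $U$ gives no bound $O(T^\gamma)$ with $\gamma<1$. Necessity uses only problems with two decisions. We make no claim about necessity when $n=1$, or about states on the boundary of $\cM$.

\medskip
The adversary in the proof moves the cumulative state around closed loops, which is profitable unless the learner's mean decision is nearly a gradient field. Gradient conditions on no-regret rules appear already in Hart and Mas-Colell \cite{HM}. Our task is to turn such a condition into regularity of $\Pi$.

Given a centre $x_0\in U$ and a scale $r>0$, we use the local coordinates
\[ A=\Sigma(x_0)^{1/2},\qquad x=x_0+rA\xi,\qquad \zeta=\frac{A(\eta(\theta)-\eta(x_0))}{r},\qquad q=\frac{J(x_0,\theta)}{r^2}. \]
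In these coordinates,
\begin{equation}\label{eq:local}
P_{\tau,x}(d\theta)\propto e^{\tau r^2(\ip\xi\zeta-q)}\,\Pi(d\theta),\qquad \zeta=A\Delta/r+\xi+O(r|\xi|^2).
\end{equation}

\begin{lem}\label{lem:loop}
Let $K\subset U$ be compact and $L,L'\ge2$. There are a compact $\cS\subset U$ and a constant $C$ such that the following holds for $x_0\in K$, $t\ge1$ and $0<r\le1/C$. Let $u,v$ be orthonormal, let $\chi$ be an $L$-Lipschitz distribution function with first absolute moment at most $L$, and put $F_\tau(\xi)=\E_{\tau,x}\chi(\ip u\zeta)$. For each integer $\tau\in[t,Lt]$, suppose that $\E_{\tau,x}|\zeta|^2\le L'$ whenever $|\xi|\le L^2$, and let $\psi_\tau$ be smooth, supported in $\{|\xi|\le L\}$, with $|\nabla\psi_\tau|\le L$. Then
\[ \Big|\frac1t\sum_\tau\int F_\tau\,\partial_v\psi_\tau\,d\xi\Big|\le C\Big(\frac{\cR_\cS(2Lt)}t+r\Big). \]
\end{lem}

\begin{proof}
Choose $a>0$ so that $\cS=\{x+\Sigma(x)^{1/2}y:x\in K,\ |y|\le a\}$ lies in $U$. Let $B$ be the ball of radius $\ell=L^2tr$ about the origin. Define
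\[ \phi_\tau(y)=\kappa\operatorname{vol}(B)(\tau r)^{1-n}\psi_\tau\big(y/(\tau r)\big),\qquad X_\tau=u\,\partial_v\phi_\tau-v\,\partial_u\phi_\tau , \]
where $\kappa=\kappa(a,L,n)>0$ is small enough that $|X_\tau|\le a$. The field $X_\tau$ is divergence-free and supported in $B$, so its flow preserves the uniform distribution on $B$.

Let $Y_{\lceil t\rceil}$ be uniform on $B$, and put $Y_\tau=\tau Y_{\lceil t\rceil}/\lceil t\rceil$ for $0\le\tau<t$. For $\tau\in[t,Lt]$, obtain $Y_{\tau+1}$ from $Y_\tau$ by following $X_\tau$ for unit time. The adversary plays $s_{\tau+1}=x_0+A(Y_{\tau+1}-Y_\tau)$ up to the horizon $T=\lfloor Lt\rfloor+1$. These states lie in $\cS$ once $L^2r\le a$, and $\bar s_\tau$ has coordinate $\xi=Y_\tau/(\tau r)$.

Draw $\beta$ from $\chi$, independently. There are two decisions. One earns $0$, and the other earns $\ip{A^{-1}u}{s-x_0}-r\beta$ in state $s$. This problem has $R+D_2\le C(1+|\beta|)$, so by scaling its expected regret is at most $C\cR_\cS(2Lt)$. Let $\iota_\tau$ indicate that the second decision is played in round $\tau+1$. The best decision earns at least $T(-r\beta)_+-\ell$. Hence
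\[ \Reg(T)\ge-\ell-\sum_{\tau=0}^{T-1}\iota_\tau\ip u{Y_{\tau+1}-Y_\tau}\ge-2\ell-\sum_{\tau\in[t,Lt]}\iota_\tau\ip u{Y_{\tau+1}-Y_\tau}. \]

Given the states, $\iota_\tau$ has mean $\E_{\tau,\bar s_\tau}\chi(\ip u{\zeta'})$, where $\zeta'=A^{-1}(\theta-x_0)/r$. We have $|\chi(\ip u{\zeta'})-\chi(\ip u\zeta)|\le Cr|\zeta|^2$. This follows from \eqref{eq:taylor} if $r|\zeta|$ is small, and from $0\le\chi\le1$ otherwise. So the mean is $F_\tau(Y_\tau/(\tau r))+O(r)$.

By \eqref{eq:local}, the function $y\mapsto F_\tau(y/(\tau r))$ has gradient $r\Cov(\chi(\ip u\zeta),\zeta)=O(r)$ on $B$. It therefore changes by $O(r)$ along the flow from $Y_\tau$ to $Y_{\tau+1}$. The moving point is uniform on $B$ at every instant, so
\[ \E\big[\iota_\tau\ip u{Y_{\tau+1}-Y_\tau}\big]=\frac1{\operatorname{vol}(B)}\int_BF_\tau\Big(\frac y{\tau r}\Big)\partial_v\phi_\tau(y)\,dy+O(r)=\kappa\int F_\tau\,\partial_v\psi_\tau\,d\xi+O(r). \]
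Summing over $\tau$ gives one side of the inequality. Replacing $\psi_\tau$ by $-\psi_\tau$ gives the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Define $f_t(x)=\log\int(t/2\pi)^{n/2}e^{-tJ(x,\theta)}\,\Pi(d\theta)$. Differentiation gives the Tweedie-type identities
\begin{equation}\label{eq:tweedie}
\nabla f_t=t\,\E_{t,x}\Delta,\qquad\nabla^2f_t=t^2\Cov_{t,x}(\Delta)-t\Sigma(x)^{-1},\qquad\partial_tf_t=\frac n{2t}-\E_{t,x}J.
\end{equation}
Since $J(x+z,\theta)=J(x,\theta)-\ip z\Delta+J(x+z,x)$, we also have
\begin{equation}\label{eq:mgf}
\log\E_{t,x}e^{t\ip z\Delta}=f_t(x+z)-f_t(x)+tJ(x+z,x).
\end{equation}
We use the following fact twice.
\begin{quote}
$(*)$ Let $H$ be a distributional limit of Hessians on $\R^n$, $n\ge2$. If $\ip u{Hv}=0$ whenever $u\perp v$, then $H$ is a constant multiple of $I_n$.
\end{quote}
Indeed, the pairs $(e_i,e_j)$ and $(e_i+e_j,e_i-e_j)$ show that $H=aI_n$ for a distribution $a$. Then $\partial_ia=\partial_iH_{jj}=\partial_jH_{ij}=0$ for $j\ne i$.

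\medskip
\emph{Step 1: sufficiency.} For (b) this is Theorem~\ref{thm:upper}. For (a), the argument for \eqref{eq:btl} with $b_t=0$ shows that sampling from $\cN(\bar s_t,\Sigma(\bar s_t)/t)$ has regret $O(\sqrt T)$. So it suffices to show that the means of $\rew(M(\theta),s)$ under $P_{t,x}$ and $\cN(x,\Sigma(x)/t)$ differ by $o(1)$, uniformly over problems, $s\in\cS$ and $x$ in the convex hull of $\cS$.

Take any sequence of problems, with $t_k\to\infty$, $x_k\to x$ and $s^{(k)}\to s$. Translating $\cD$ does not affect the difference, so assume that $\cD$ lies in the unit ball. Let $V_k(\theta)=\max_d\rew(d,\theta)$ in the $k$-th problem. The functions $h_k(z)=\sqrt{t_k}\,[V_k(x_k+z/\sqrt{t_k})-V_k(x_k)]$ are convex and $1$-Lipschitz, so a subsequence converges to a convex function $h$. For $\theta=x_k+z/\sqrt{t_k}$, the vector $M(\theta)$ is a subgradient of $h_k$ at $z$, and
\[ \rew(M(\theta),s^{(k)})-V_k(x_k)=\langle M(\theta),s^{(k)}-x_k\rangle+O(|z|/\sqrt{t_k}). \]
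The left side is uniformly bounded. If $z_k\to z$ and $h$ is differentiable at $z$, then subgradients of $h_k$ at $z_k$ converge to $\nabla h(z)$. This applies to almost every $z$. By the extended continuous mapping theorem, the mean of the left side tends to $\E\langle\nabla h(\Sigma(x)^{1/2}Z),s-x\rangle$ under both laws.

\medskip
\emph{Step 2: the support.} From now on assume that $\cR_\cS(T)=o(T)$ for every compact $\cS\subset U$. Suppose $x\in U$ is outside the support of $\Pi$. Then there is $a>0$ such that every sample satisfies $\ip u{\theta_t-x}>a$ for some $u\in\{\pm e_i\}$. Play $s_t=x$ throughout, and consider the $2n$ problems whose two decisions earn $0$ and $\ip u{s-x}-a$. Their regrets add up to at least $aT$, a contradiction. Thus \eqref{eq:tail} holds. With \eqref{eq:taylor} and \eqref{eq:tweedie}, it gives $\nabla f_t/t\to0$ locally uniformly on $U$.

\medskip
\emph{Step 3: the gradient changes slowly.} We claim that for every compact $K\subset U$ and $\varepsilon>0$ there is $\rho$ such that, for $x_0\in K$ and $t^{-1/2}\le r\le\rho^{-2}$,
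\begin{equation}\label{eq:claim}
\sup_{|x-x_0|\le\rho r}|\nabla f_t(x)|\le tr\quad\Longrightarrow\quad\sup_{t\le\tau\le4t}|\nabla f_\tau(x_0)-\nabla f_t(x_0)|\le\varepsilon tr .
\end{equation}
Suppose not, and take counterexamples with $\rho=k\to\infty$. Then $r\to0$ and $t\to\infty$.

Let $|x-x_0|\le(k-1)r$. Taking $z=\pm re_i$ in \eqref{eq:mgf} gives $\E_{t,x}e^{\pm tr\Delta_i}\le e^{Ctr^2}$. Since $tr^2\ge1$, Jensen's inequality gives $\E_{t,x}e^{\pm\Delta_i/r}\le e^C$. By \eqref{eq:taylor} and \eqref{eq:tail}, $\E_{t,x}J^p\le C_pr^{2p}$ for every $p\ge1$. Moreover $\partial_\tau\E_{\tau,x}J^p=-\Cov(J^p,J)\le0$. Hence
\begin{equation}\label{eq:moments}
\E_{\tau,x}J+\E_{\tau,x}|\Delta|^2\le Cr^2\qquad\text{for all }\tau\ge t .
\end{equation}
For $\lambda\in[1,4]$ put
\[ g_k(\xi,\lambda)=\frac{f_{\lambda t}(x_0+rA\xi)-f_t(x_0)}{tr^2}. \]
By \eqref{eq:tweedie} and \eqref{eq:moments}, $g_k$ is $C$-Lipschitz in $(\xi,\lambda)$ on $|\xi|\le k/C$. So a subsequence converges locally uniformly to a Lipschitz function $g$ on $\R^n\times[1,4]$. By \eqref{eq:local}, locally uniformly,
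\[ \nabla g_k=\lambda(\E_{\lambda t,x}\zeta-\xi)+O(r). \]

Let $u,v$ be orthonormal and $\psi\in C_c^\infty(\R^n\times(1,4))$. Apply Lemma~\ref{lem:loop} with $\psi_\tau=\lambda\psi(\cdot,\lambda)$, where $\lambda=\tau/t$, and with $\chi$ the uniform distribution function on $[-m,m]$. The moment hypothesis follows from \eqref{eq:moments}, and the bound of the lemma tends to $0$ as $k\to\infty$. The function $2mF_\tau-m$ is the posterior mean of $\ip u\zeta$ clipped to $[-m,m]$. On the support of $\psi$ it differs from $\E\ip u\zeta$ by at most $\E|\zeta|^2/m\le C_\psi/m$. Constants and $\ip u\xi$ integrate to zero against $\partial_v\psi$. Therefore
\[ \limsup_k\Big|\frac1t\sum_\tau\int(\partial_ug_k\,\partial_v\psi)(\xi,\tau/t)\,d\xi\Big|\le\frac{C_\psi}m . \]
Integrate by parts, let $k\to\infty$, and then let $m\to\infty$. This gives $\iint g\,\partial_u\partial_v\psi=0$.

Since $g$ is continuous, $(*)$ applies to the Hessian of each $g(\cdot,\lambda)$. So $g(\cdot,\lambda)$ is a polynomial of degree at most two, and it is affine because it is Lipschitz. Its slope does not depend on $\lambda$, because $g(\cdot,\lambda)-g(\cdot,1)$ is bounded. By \eqref{eq:tweedie}, $g_k(\cdot,\lambda)+C|\xi|^2$ is convex, and gradients of convex functions converge when the limit is differentiable. Hence $\nabla g_k(0,\lambda_k)-\nabla g_k(0,1)\to0$ for any $\lambda_k\in[1,4]$. This contradicts the choice of the counterexamples and proves \eqref{eq:claim}.

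\medskip
\emph{Step 4: necessity in (a).} Let $K'\subset U$ be compact, and let $K\subset U$ be a compact neighbourhood of $K'$. Take $\rho$ from Step 3 with $\varepsilon=1$. Choose $r_0\le\rho^{-2}$ so that the $2\rho r_0$-neighbourhood of $K'$ lies in $K$. By Step 2 there is $t_0\ge r_0^{-2}$ with $|\nabla f_{t_0}|\le t_0r_0$ on $K$.

Put $t_j=4^jt_0$ and $r_j=2^{-j}r_0$, so that $t_{j+1}r_{j+1}=2t_jr_j$. By induction, \eqref{eq:claim} gives $|\nabla f_{t_j}|\le t_jr_j$ within distance $2\rho r_j$ of $K'$. It also gives $|\nabla f_\tau|\le2t_jr_j$ on $K'$ for $\tau\in[t_j,t_{j+1}]$. So $\nabla f_t=O(\sqrt t)$ on every compact subset of $U$.

Now choose $a\ge1$ with $|\nabla f_t|\le a\sqrt t$ on $K$ for large $t$, and apply \eqref{eq:claim} with $r=a/\sqrt t$. The finite number $\omega=\limsup_tt^{-1/2}\max_{K'}|\nabla f_t|$ satisfies $2\omega\le\omega+\varepsilon a$ for every $\varepsilon>0$. Hence $\omega=0$.

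By \eqref{eq:mgf}, the moment generating function of $\sqrt t\,\Delta$ converges to that of $\cN(0,\Sigma(x)^{-1})$, locally uniformly in $x$. With \eqref{eq:taylor}, this is the Bernstein--von Mises property. Moments converge too, so locally uniformly on $U$,
\begin{equation}\label{eq:flat}
\nabla f_t=o(\sqrt t),\qquad\nabla^2f_t=o(t),\qquad\E_{t,x}\big[(tJ)^p+|\sqrt t\,\Delta|^p\big]=O_p(1).
\end{equation}

\medskip
\emph{Step 5: the Hessian.} Assume now that $\cR_\cS(T)=O(T^{1-\alpha/2})$ for every compact $\cS\subset U$, with $0<\alpha\le1$. We show that, locally uniformly on $U$,
\begin{equation}\label{eq:hess}
\|\nabla^2f_t\|\le Ct^{1-\alpha/2}\qquad(t\ge1).
\end{equation}
The argument is a blow-up in the style of Simon \cite{S}. Let $K\subset U$ be a closed ball of radius at most $1$, and let $\delta(x)$ be the distance from $x$ to its complement. On $K\times[1,\infty)$ put
\[ N(x,t)=\|\nabla^2f_t(x)\|/t,\qquad w_k(x,t)=\min\{k,\sqrt t\,\delta(x)\}^\alpha,\qquad m_k=\sup w_kN . \]
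By \eqref{eq:flat}, $N$ is bounded, so each $m_k$ is finite. If the nondecreasing sequence $m_k$ is bounded for every such ball, then \eqref{eq:hess} follows. Otherwise choose $(x_k,t_k)$ with $w_kN\ge m_k/2\to\infty$, and put $N_k=N(x_k,t_k)$. Then
\[ \sqrt{t_k}\,\delta(x_k)\to\infty,\qquad r:=t_k^{-1/2}\le t_k^{-\alpha/2}=o(N_k). \]
Use local coordinates with centre $x_k$ and scale $r$, and write $\tau=\lambda t_k$. All estimates below are locally uniform in $(\xi,\lambda)\in\R^n\times(0,\infty)$. By \eqref{eq:flat}, all moments of $\zeta$ and $q$ under $P_{\tau,x}$ are bounded. Define
\[ G_k(\xi,\lambda)=\log\int e^{\lambda(\ip\xi\zeta-q)}\,d\Pi-\frac\lambda2|\xi|^2+\frac n2\log\lambda,\qquad H_k=\frac{\nabla^2G_k}{N_k}. \]
By \eqref{eq:local} and \eqref{eq:tweedie},
\begin{align*}
\nabla G_k&=\lambda(\E\zeta-\xi)=rA\nabla f_\tau(x)+O(r),\\
\nabla^2G_k&=\lambda^2\Cov(\zeta)-\lambda I_n=r^2A\nabla^2f_\tau(x)A+O(r).
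\end{align*}
Both tend to $0$ by \eqref{eq:flat}. For large $k$ we have $\delta(x)\ge\delta(x_k)/2$, and so $w_k(x,\tau)\ge\frac12\min\{1,\sqrt\lambda\}\,w_k(x_k,t_k)$. The choice of $(x_k,t_k)$ then gives
\begin{equation}\label{eq:growth}
\|H_k(0,1)\|\ge1/C,\qquad\|H_k(\xi,\lambda)\|\le C\max\{\lambda,\sqrt\lambda\}+o(1),
\end{equation}
with $C$ independent of $(\xi,\lambda)$.

Differentiating in $\lambda$ gives
\[ -2\lambda^2\partial_\lambda G_k=\tr\nabla^2G_k+|\nabla G_k|^2+2\lambda^2\,\E\big[q-\tfrac12|\zeta|^2\big]. \]
By \eqref{eq:taylor}, $|q-\frac12|\zeta|^2|\le Cr(q^{3/2}+q^2)$. The second $\xi$-derivatives of the last expectation are $\lambda^2$ times joint cumulants of $q-\frac12|\zeta|^2$, $\zeta_i$ and $\zeta_j$. They are therefore $O(r)=o(N_k)$. So each entry $h$ of $H_k$ satisfies
\[ -2\lambda^2\partial_\lambda h=\tr\nabla^2h+2\ip{\nabla G_k}{\nabla h}+o(1). \]
In the time variable $1/(2\lambda)$ this is a heat equation with bounded drift and forcing. Bounded solutions of such equations have interior H\"older norms controlled by these bounds \cite[Ch.~III]{LSU}. Hence a subsequence of $H_k$ converges locally uniformly to some $H$. The drift term equals $2\operatorname{div}(h\nabla G_k)-2h\tr\nabla^2G_k$, which tends to $0$ in distributions. Thus $H$ solves the heat equation.

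Next we show that $\ip u{Hv}=0$ for orthonormal $u,v$. Clipping as in Step 3 would lose too much here, so we use the logistic identity behind Bennett's acceptance ratio method \cite{B}. Fix $\gamma>0$ and take $\chi(a)=1/(1+e^{-\gamma a})$, so that $\chi(a)=e^{\gamma a}(1-\chi(a))$. With $\xi'=\xi+\gamma u/\lambda$ we obtain
\[ e^{G_k(\xi,\lambda)+\lambda|\xi|^2/2}\,F_\tau(\xi)=e^{G_k(\xi',\lambda)+\lambda|\xi'|^2/2}\,\big(1-F_\tau(\xi')\big). \]
Taking logarithms and differentiating along $v$ gives
\[ N_k\int_0^{\gamma/\lambda}\ip u{H_k(\xi+au,\lambda)v}da=\frac{\partial_vF_\tau(\xi)}{F_\tau(\xi)}+\frac{\partial_vF_\tau(\xi')}{1-F_\tau(\xi')}. \]
Multiply by $\psi(\xi,\lambda)/t_k$, where $\psi\in C_c^\infty(\R^n\times(0,\infty))$, integrate in $\xi$, and sum over integers $\tau$. The moment bounds keep $F_\tau$ away from $0$ and $1$ and keep $\nabla F_\tau$ bounded. After integration by parts, Lemma~\ref{lem:loop} therefore applies to the test functions $\psi/F_\tau$ and $\psi(\cdot-\gamma u/\lambda,\lambda)/(1-F_\tau)$, with $t$ a fixed multiple of $t_k$. It bounds the right side by $O(t_k^{-\alpha/2})=o(N_k)$.

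Dividing by $N_k$ and passing to the limit shows that $\int_0^{\gamma/\lambda}\ip u{H(\xi+au,\lambda)v}da$ vanishes identically. As $\gamma$ is arbitrary, $\ip u{Hv}=0$. By $(*)$, $H$ does not depend on $\xi$. By the heat equation, it does not depend on $\lambda$ either. Letting $\lambda\to0$ in the upper bound of \eqref{eq:growth} gives $H=0$, which contradicts the lower bound. This proves \eqref{eq:hess}.

\medskip
\emph{Step 6: necessity in (b).} All bounds in this step are locally uniform on $U$, for $t\ge1$. By \eqref{eq:taylor}, \eqref{eq:tweedie} and \eqref{eq:flat},
\[ \partial_tf_t=-\frac{\tr(\Sigma\nabla^2f_t)+\ip{\nabla f_t}{\Sigma\nabla f_t}}{2t^2}+O(t^{-3/2}). \]
This is $O(1/t)$, so $|f_t|\le C(1+\log t)$. Taylor's formula with a step of order $t^{\alpha/4-1/2}$, together with \eqref{eq:hess}, gives $|\nabla f_t|\le Ct^{1/2-\alpha/4}(1+\sup|f_t|)$, where the supremum is over a slightly larger compact set. Hence
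\[ |\partial_tf_t|\le Ct^{-1-\alpha/2}\big(1+\sup|f_t|\big)^2. \]
The logarithmic bound makes the right side integrable, so $f_t$ is bounded. Using the inequality again, $f_t$ converges to a continuous function $f_\infty$ with $|f_t-f_\infty|\le Ct^{-\alpha/2}$. Taking $t=|z|^{-2}$ and using \eqref{eq:hess} gives
\[ |f_\infty(x+z)+f_\infty(x-z)-2f_\infty(x)|\le C|z|^\alpha . \]
Finally, for $\phi\in C_c(U)$, Fubini's theorem and Laplace's method give $\int\phi\,e^{f_t}dx\to\int\phi\sqrt{\det\Sigma}\,d\Pi$. So $\Pi$ has log-density $f_\infty-\frac12\log\det\Sigma$ on $U$, and it is $\alpha$-smooth there.
\end{proof}

{\bf Note:} The bonus $c$ serves only to place a decision boundary at an arbitrary location. The slow rates occur already for two ordinary experts, with $\cD=\{e_1,e_2\}$, $c=0$ and likelihood $\cN(\theta,I_2)$. Let $0\le\alpha<1$ and $k(a)=\frac12\operatorname{sgn}(a)|a|^\alpha$, and take the product prior on $[-1,1]^2$ with density proportional to $1+k(\theta_1)$.

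The proof of Lemma~\ref{lem:loop} applies to this single problem with $x_0=0$, $\beta=0$, $r=t^{-1/2}$, $u=(e_1-e_2)/\sqrt2$ and $v=(e_1+e_2)/\sqrt2$. No continuity of $\chi$ is needed, since $\zeta'=\zeta$ and ties have probability zero. With $z=\sqrt{\tau/t}\,\xi$ and $X\sim\cN(z,I_2)$, up to an exponentially small error,
\[ F_\tau(\xi)=\Pr(X_1>X_2)+\tau^{-\alpha/2}\,\frac{\Cov(\mathbf 1\{X_1>X_2\},k(X_1))}{1+\tau^{-\alpha/2}\,\E k(X_1)}. \]
The first term is constant along $v$. As $\tau\to\infty$, the fraction converges locally uniformly to a continuous function $\Gamma(z)$ with $\Gamma(0)>0$ and $\Gamma(av)\to0$ as $a\to\infty$. So some $\psi\in C_c^\infty(\R^2)$ has $\int\Gamma\,\partial_v\psi>0$. Taking $\psi_\tau(\xi)=\psi(z)$ shows that the worst-case expected regret is $\Omega(T^{1-\alpha/2})$. For $\alpha=0$ the density takes just two positive values on the square, and the regret is linear.

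\end{document}
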